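# The Exact Phase Transition and Optimal Error Bounds for Multiple-choice Iterative Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee, Kim, Lee and Jung introduced an iterative algorithm for crowdsourced questions with $D$ choices. Suppose that each task receives $l$ responses, each worker answers $r$ tasks, and the crowd has quality $q$. Their error bound requires $q^2(l-1)(r-1)$ to exceed a constant close to one. Its exponent is at most $lq/6$, however large $D$ is.

In this paper, we determine the phase transition of their algorithm exactly whenever $q(l-1)(r-1)>1$. For small $q$, it is lower than the reported one by a factor of about $D$. We prove an exponential error bound that holds all the way down to it. For $D\ge3$ and $q\le((D-2)/(D-1))^2$, the exponent tends to the exact minimax exponent as $r$ grows. Finally, we show that the number of responses per task that local algorithms need for error $\epsilon$ is
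$$\Theta\Big(\Big(\frac1q+\frac1{D^2rq^2}\Big)\log\frac1\epsilon+\frac1{Drq^2}\Big),$$
with universal constants. A change to the last step of the algorithm attains this budget.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Crowdsourcing; Multiple-choice; Message Passing; Phase Transition

## 1. INTRODUCTION

A crowdsourcing system compensates for unreliable workers by asking each question several times. When every worker answers only a few questions, individual reliabilities cannot be estimated accurately. Karger, Oh and Shah [10] showed that message passing still gives exponentially small error for binary questions. Lee et al. [13] extended their algorithm to $D$ choices.

Write $\hat l=l-1$ and $\hat r=r-1$. Theorem 1 of [13] bounds the error after $k$ iterations by $(D-1)e^{-lq/(2\sigma_k^2)}$, plus a term that vanishes as the number of tasks grows. Its hypothesis, and the limit of its formula for $\sigma_k^2$, are
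$$T=\frac{(D-1)^2q^2\hat l\hat r}{D^2-D-1}>1,\qquad \sigma_\infty^2=\Big(\frac D{D-1}\Big)^2\Big(3+\frac1{8q\hat r}\Big)\frac T{T-1}.\tag{1}$$

These expressions hardly depend on $D$. Yet an agreement between two workers is stronger evidence when there are many choices. We quantify this gain in four results.

- **Error bound.** Theorem 1 weakens $T>1$ by a factor of up to about $D$. For large $r$, it replaces the constant $3D^2/(D-1)^2$ by $D/(2(D-1))$, which is optimal.
- **Phase transition.** Theorem 2 shows that the algorithm fails at and below the new threshold.
- **Local algorithms.** Theorem 3 shows that no local algorithm has a lower threshold when the crowd's average bias toward the truth tends to zero.
- **Budget.** Theorem 4 determines the budget of local algorithms jointly in $D,r,q$ and $\epsilon$.

Section 1.1 reviews earlier work. Sections 2 and 3 give the model and the algorithms, and Section 4 gives examples. Section 5 contains the theorems and proofs. Section 6 compares the bounds, and Section 7 concludes.

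### 1.1 Related Work

The model is a special case of that of Dawid and Skene [4]. When reliabilities are known or can be estimated consistently, the problem is well understood. Zhang et al. [16] analyze EM with a spectral initialization, Li and Yu [14] bound the error of weighted voting, and Gao et al. [6] find the exact error exponent. Jeong and Chung [8] obtain a multiple-choice budget of $O(q^{-1}\log(D/\epsilon))$ with workloads that grow with the number of tasks. Our results allow any $r\ge2$.

For bounded workloads and $D=2$, Karger et al. [10] prove an exponential bound with $\sigma_\infty^2=(3+1/(q\hat r))T/(T-1)$. They treat multiple classes by a reduction to binary problems in [11]. Ok et al. [15] prove that belief propagation is optimal for binary questions when the reliability distribution is known and $l$ is large. These results do not give the $D$-ary threshold, or the joint dependence of the budget on $D$ and $r$.

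We take the reduction to a tree and the induction on moment generating functions from [10, 13], but propagate sub-gamma bounds [2] in place of sub-Gaussian ones. Lemma 3 plays the role that the Kearns–Saul inequality plays for binary voting in [1]. Theorem 2 follows the pattern of the Kesten–Stigum limit theorems [12]. Theorem 3 adapts the stability argument of Janson and Mossel [7]. Related lower bounds for local algorithms in other models appear in [3, 5, 9].

## 2. SETUP

There are $m$ tasks, each with $D\ge2$ choices. Put $d=D-1$. Task $i$ has a true answer $t_i\in[D]$. Worker $j$ gives the true answer with probability $p_j$, and otherwise a uniformly random wrong answer. The $p_j$ are i.i.d., and we call their distribution the *crowd*. Given the $p_j$, the responses $A_{ij}\in[D]$ are independent.

Define
$$\theta_j=\frac{Dp_j-1}{d}\in I=[-1/d,1],\qquad g(a,b)=\frac{D\,\mathbf 1\{a=b\}-1}{d}.$$
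Then
$$\mathbb P(A_{ij}=a\mid\theta_j)=\frac{1+d\,\theta_j\,g(a,t_i)}D.\tag{2}$$
As in [13], let $\mu=\mathbb E\theta$ and $q=\mathbb E\theta^2$. We always assume $\mu>0$.

## 3. ALGORITHM

### 3.1 Task Allocation

Tasks are assigned by a random $(l,r)$-regular bipartite graph from the pairing model, with $l,r\ge2$. The neighbors of a node $v$ are denoted by $\partial v$.

### 3.2 Multiple Iterative Algorithm

We index the iterations as in equations (16)–(17) of [13].

**Algorithm 1 (Lee et al. [13]).**

1. Draw the $y^{(0)}_{j\to i}$ independently from $\mathcal N(1,1)$.
2. For $k\ge1$, set
$$x^{(k)}_{i\to j}(a)=\sum_{j'\in\partial i\setminus j}g(a,A_{ij'})\,y^{(k-1)}_{j'\to i},\qquad y^{(k)}_{j\to i}=\sum_{i'\in\partial j\setminus i}x^{(k)}_{i'\to j}(A_{i'j}).$$
3. Let $\hat t^{(k)}_i$ maximize $\sum_{j\in\partial i}g(a,A_{ij})\,y^{(k-1)}_{j\to i}$ over $a$, breaking ties at random.

We have moved the centering by $1/D$ into the task message and rescaled by a positive constant. Neither change affects the output.

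### 3.3 A Decision Rule for Many Choices

The following variant is used only in Theorem 4. It prevents one large message from electing a wrong answer.

**Algorithm 2.** Run steps 1 and 2 above. For each task $i$, fix disjoint sets $J_1,J_2,J_3\subseteq\partial i$ of size $l_0=\lfloor l/3\rfloor$. Output
$$\arg\max_a\ \min_{b\in\{1,2,3\}}\ \sum_{j\in J_b}g(a,A_{ij})\,y^{(k-1)}_{j\to i}.$$

For a given $k$, neither algorithm uses any knowledge of the crowd.

## 4. APPLICATIONS

The gain is largest when there are many choices. Consider digit transcription, one of the applications in [13], with $D=10$ and $q=0.05$. Condition (1) requires $\hat l\hat r\ge440$, whereas ours holds once $\hat l\hat r\ge63$. With $l=401$ and $r=11$, the limiting error bound from (1) is about $0.97$. Theorem 1 gives less than $0.006$ for the same algorithm.

For large label sets, the transition can be abrupt. Take $r=2$ and $q=D^{-3}$, and let $D\to\infty$ with $dq^2\hat l\to\tau_0$. If $\tau_0<1$, Theorem 2 shows that the limiting error is at least $1/2$. If $\tau_0>1$, Theorem 1 bounds it by $\exp(-(1+o(1))(\tau_0-1)D/4)$. In both cases $T\to0$, so (1) does not apply.

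## 5. ANALYSIS OF ALGORITHMS

### 5.1 Quality of workers

The noise in the messages is governed by
$$\phi(\theta)=\frac1{\sqrt d}\binom{1}{\sqrt{d-1}\,\theta},\qquad K(\theta,\theta')=\langle\phi(\theta),\phi(\theta')\rangle=\frac{1+(d-1)\theta\theta'}d.$$
Indeed, let $A$ be a response to a task with true answer $1$, and put $g_a=g(a,1)$. By (2),
$$\mathbb E[g(a,A)\mid\theta]=g_a\theta,\qquad \mathbb E[g(a,A)^2\mid\theta]=K(g_a,\theta).\tag{3}$$
Note that $K>0$ on $I\times I$.

Let $\Sigma=\mathbb E[\phi(\theta)\phi(\theta)^\top]$, and let $\lambda$ be the largest eigenvalue of
$$d\,\Sigma=\begin{pmatrix}1&\sqrt{d-1}\,\mu\\ \sqrt{d-1}\,\mu&(d-1)q\end{pmatrix}.$$
This matrix is positive semidefinite, so
$$\max\{1,(d-1)q\}\le\lambda\le1+(d-1)q.\tag{4}$$

Our threshold parameters are
$$\tau=\frac{d\,q^2\hat l\hat r}{\lambda},\qquad B=q\hat l\hat r,\qquad\gamma=\min\{\tau,B\}.$$
By (4), $\gamma\ge q^2\hat l\hat r\ge T$, and $\gamma=\tau$ whenever $q\le1/d$. We also use
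$$\omega=\frac{1+(d-1)\sqrt q}{d},\qquad\omega'=\frac{2+(d-1)\sqrt q}{D},\qquad\Omega=\omega\omega'.$$
These satisfy $\omega\le\omega'\le1$. For a function $f$ on $I$, write $\|f\|_2=(\mathbb Ef(\theta)^2)^{1/2}$.

### 5.2 Bounds on the Average Error Probability

Let $P_k=\frac1m\sum_i\mathbb P(\hat t_i^{(k)}\ne t_i)$ be the error of Algorithm 1. Define
$$H_1=1+\frac2{\mu^2\hat l},\qquad H_{k+1}=1+\frac1{q\hat l}+\frac{H_k}\gamma,\qquad \nu_k=\frac{H_{k-1}}{\hat r}\Big(1+\frac\Omega q\Big).$$
Put $\eta_k=\frac{3lr}m(\hat l\hat r)^{2k-2}$ and $s_*=\frac{d\log d}{d-1}$, with $s_*=1$ when $d=1$. In all cases $s_*\ge1$.

**THEOREM 1.** *For all $D,l,r,k\ge2$, every crowd with $\mu>0$, and all true answers,*
$$P_k\le(D-1)\Big(1-\frac q{2(1+\nu_k)}\Big)^l+\eta_k.\tag{5}$$
*If $s_*^2\nu_k\le2/5$, then also*
$$P_k\le(D-1)\Big(1-q\Big(\frac{D-1}D-s_*^2\nu_k\Big)\Big)^l+\eta_k.\tag{6}$$
*If $\tau>1$ and $B>1$, then $\nu_k$ converges geometrically to*
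$$\nu_\infty=\frac\gamma{\gamma-1}\Big(\frac1{\hat r}+\frac1B\Big)\Big(1+\frac\Omega q\Big).\tag{7}$$

The constant $(D-1)/D$ in (6) is optimal.

**COROLLARY 1.** *For fixed $l,k\ge2$ and every crowd,*
$$\limsup_{r\to\infty}\ \limsup_{m\to\infty}P_k\le d\,(1-dq/D)^l.$$
*If $D\ge3$ and $q\le((d-1)/d)^2$, there is a crowd of quality $q$ for which every estimator has worst-case error at least $(1-dq/D)^{l+o(l)}$, even if it knows the reliabilities.*

PROOF. The first claim follows from (6), since $\nu_k\to0$ as $r\to\infty$.

For the second, put $\theta_*=(d-1)/d$. Let $\theta=\theta_*$ with probability $q/\theta_*^2$, and $\theta=0$ otherwise. A worker with $\theta=\theta_*$ is correct with probability $d/D$ and gives each wrong answer with probability $1/(dD)$. The laws of $(\theta,A)$ under two different true answers therefore have Bhattacharyya coefficient
$$1-\frac q{\theta_*^2}\Big(\sqrt{d/D}-\sqrt{1/(dD)}\Big)^2=1-\frac{dq}D.$$
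Swapping the two answers exchanges these laws, so their Chernoff information is $-\log(1-dq/D)$. Chernoff's theorem for testing two hypotheses from $l$ i.i.d. observations gives the claim. □

The condition $\tau>1$ cannot be weakened.

**THEOREM 2.** *If $B>1$ and $\tau\le1$, then $\liminf_{k\to\infty}\lim_{m\to\infty}P_k\ge1/2$.*

Call a possibly randomized algorithm *local* if its output at a task uses only responses within a distance that does not depend on $m$. The algorithm and the distance may depend on the crowd. Its *limiting error* is the limit superior, as $m\to\infty$, of its average error for the worst true answers. Algorithms 1 and 2 are local for each $k$.

**THEOREM 3.** *If $dq^2\hat l\hat r<1$, there is $C=C(D,l,r,q)$ such that, for every crowd of quality $q$, every local algorithm has limiting error at least $1-1/D-C\mu$.*

For $q\le1/d$, every $\mu\in(0,q]$ is possible. Put mass $(dq+\mu)/D$ at $1$, mass $(q-\mu)d^2/D$ at $-1/d$, and the rest at $0$. As $\mu\to0$, we have $\tau\to dq^2\hat l\hat r$, so the thresholds of Theorems 1 and 3 coincide.

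Let $l^*(D,r,q,\epsilon)$ be the least $l$ such that, for every crowd of quality $q$ with $\mu>0$, some local algorithm has limiting error at most $\epsilon$.

**THEOREM 4.** *For all $D,r\ge2$, $0<q\le1/2$ and $0<\epsilon\le1/8$, the budget $l^*$ is within universal constant factors of*
$$\Psi=\Big(\frac1q+\frac1{D^2rq^2}\Big)\log\frac1\epsilon+\frac1{Drq^2}.$$
*Algorithm 2 attains the upper bound. The two terms containing $\log(1/\epsilon)$ are necessary for non-local algorithms as well.*

### 5.3 Proof of Theorem 1

We reduce to a tree, bound the worker messages there, and apply a Chernoff bound at the root. The first step is a result of [10], restated as Lemma 1 in [13].

**LEMMA 1.** *In the pairing model, the neighborhood of radius $2k-1$ of a uniformly random task fails to be a tree with probability at most $\eta_k$.*

From now on we work on the tree. By permuting the choices of each task, we may take every true answer to be $1$. After deterministic positive rescaling, the messages satisfy
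$$X_a^{(1)}=\frac1{\mu\hat l}\sum_{j=1}^{\hat l}g(a,A_j)Y_j^{(0)},\qquad Y^{(k)}=\frac1{\hat r}\sum_{i=1}^{\hat r}X^{(k)}_{i,A_i},\qquad X_a^{(k+1)}=\frac1{q\hat l}\sum_{j=1}^{\hat l}g(a,A_j)Y_j^{(k)}.\tag{8}$$
The terms of a task sum are i.i.d. The terms of a worker sum are i.i.d. given that worker's $\theta$, and the vector $X_i$ is independent of $(\theta,A_i)$. Finally, $Y_j$ and $A_j$ are independent given $\theta_j$.

Say that $W$ is *$(M,V,c)$-sub-gamma* if
$$\log\mathbb Ee^{sW}\le sM+\frac{s^2V}{2(1-c|s|)}\qquad\text{for }|s|<1/c.$$
This implies $\mathbb EW=M$ and $\operatorname{Var}W\le V$. A sum of $n$ independent copies, multiplied by $\alpha$, is $(\alpha nM,\alpha^2nV,|\alpha|c)$-sub-gamma.

The next two lemmas are proved in Section 5.4.

**LEMMA 2.** *For each $k\ge1$, there is a function $h_k$ on $I$ with $0\le h_k\le H_k$ and $\|h_k\|_2\le\omega H_k$ such that, given $\theta$, the message $Y^{(k)}$ is $(\theta,\,h_k(\theta)/\hat r,\,H_k/\hat r)$-sub-gamma.*

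Fix a wrong answer $a$, and put $\Delta=\mathbf 1\{A=1\}-\mathbf 1\{A=a\}$.

**LEMMA 3.** *Let $F(\theta,s)=\mathbb E[e^{-s\theta\Delta}\mid\theta]$. For every $\theta\in I$,*
$$F(\theta,s)\le1-\theta^2\Big(s-\frac{s^2}2\Big)\quad(0\le s\le1),\qquad F(\theta,s_*)\le1-\frac dD\theta^2.$$

Write $Y=Y^{(k-1)}$, $h=h_{k-1}$ and $c=H_{k-1}/\hat r$, so that $\nu_k=c+\Omega c/q$. Take $s\in(0,1]\cup\{s_*\}$ with $cs+cs^2/4<1$, and set
$$\beta=\frac{s^2h(\theta)}{2\hat r(1-cs)}\le\frac{s^2c}{2(1-cs)}<2.$$
Since $\Delta\in\{0,\pm1\}$, Lemma 2 gives
$$\mathbb E[e^{-s\Delta Y}\mid\theta]\le F(\theta,s)+(e^\beta-1)\,\mathbb E[\Delta^2e^{-s\theta\Delta}\mid\theta].$$

The last expectation equals $F(\theta,s)-1+\mathbb E[\Delta^2\mid\theta]$. By Lemma 3, it is at most
$$\mathbb E[\Delta^2\mid\theta]=\frac{2+(d-1)\theta}D,$$
and this function has norm at most $\omega'$. Now use $e^\beta-1\le\beta/(1-\beta/2)$, average over $\theta$, and apply Cauchy–Schwarz:
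$$\mathbb Ee^{-s\Delta Y}\le\mathbb EF(\theta,s)+\frac{s^2\,\Omega c}{2(1-cs-cs^2/4)}.\tag{9}$$

For (5), choose $s=1/(1+\nu_k)$. This is admissible, because $cs(1+s/4)\le(1-s)(1+s/4)<1$. Moreover,
$$s\Omega c/q=1-s-cs\le(1-s)(1-cs-cs^2/4).$$
Hence (9) is at most $1-q(s-s^2/2)+qs(1-s)/2=1-qs/2$.

For (6), choose $s=s_*$. Then $cs+cs^2/4\le\frac54s_*^2\nu_k\le\frac12$, so (9) is at most $1-dq/D+s_*^2q\nu_k$.

An error at the root requires $\sum_{j=1}^l\Delta_jY_j\le0$ for some wrong answer. For each of the $d$ wrong answers, this has probability at most $(\mathbb Ee^{-s\Delta Y})^l$. Lemma 1 now gives (5) and (6). Solving the affine recursion for $H_k$ gives (7). □

### 5.4 Proof of the Sub-gamma Property

The following lemma removes a conditioning without multiplying the variance by a constant. This is what lets the induction reach the exact threshold.

**LEMMA 4.** *Suppose that $W$ is conditionally $(M,V,c)$-sub-gamma, where $c$ is constant, $|M|\le1$ and $0\le V\le c$. Then $W$ is $(\mathbb EM,\ \mathbb E[M^2+V],\ c+1)$-sub-gamma.*

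PROOF. Let $|s|<1/(c+1)$, and put
$$u=c|s|,\qquad\alpha=sM,\qquad\beta=\frac{s^2V}{2(1-u)},\qquad y=\frac{|s|}{1-u}<1.$$
Then $|\alpha|+\beta\le|s|+|s|u/(2(1-u))\le y$. Therefore
$$e^{\alpha+\beta}-1-\alpha=(e^\alpha-1-\alpha)+e^\alpha(e^\beta-1)\le e^y\Big(\frac{\alpha^2}2+\beta\Big)\le\frac{s^2(M^2+V)}{2(1-y)(1-u)}.$$
Here $(1-y)(1-u)=1-(c+1)|s|$. Take expectations and use $1+x\le e^x$. □

**Proof of Lemma 2.** For $z\in\mathbb R^2$, let $f_z(\theta)=\langle\phi(\theta),z\rangle$, and define the norm
$$\|z\|_*=\max\{|z|,\ \|f_z\|_2/\omega\}.$$
It has three properties.

1. We have $|f_z|\le\|z\|_*$ on $I$, because $|\phi|\le1$ there.
2. We have $\|\phi(x)\|_*\le1$ for $x\in I$, because $\|K(\cdot,x)\|_2\le\omega$.
3. We have $\|\Sigma z\|_*\le(\lambda/d)\|z\|_*$, because $\|f_z\|_2^2=z^\top\Sigma z$ and $\Sigma$ has operator norm $\lambda/d$.

Let $\xi=\mathbb E\theta^3/q\in I$, and define
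$$z_1=\frac{2\phi(\mu)}{\mu^2\hat l},\qquad z_{k+1}=\frac{\phi(\xi)}{q\hat l}+\frac{\Sigma(\phi(1)+z_k)}{q^2\hat l\hat r},\qquad v_k=f_{z_k},\qquad h_k=K(1,\cdot)+v_k.$$
Since $\phi$ is affine, the recursion is equivalent to
$$v_{k+1}(x)=\frac1{q^2\hat l}\,\mathbb E\Big[K(x,\theta)\Big(\theta^2+\frac{h_k(\theta)}{\hat r}\Big)\Big].\tag{10}$$
Thus $v_k$ and $h_k$ are nonnegative on $I$. Properties 2 and 3 give $\|z_k\|_*\le H_k-1$ by induction. It follows that $v_k\le H_k-1$, $h_k\le H_k$ and $\|h_k\|_2\le\omega H_k$.

We claim that $X_a^{(k)}$ is $(g_a,\,v_k(g_a),\,H_k-1)$-sub-gamma for every $a$.

Given $A$, the Gaussian variable $g(a,A)Y^{(0)}$ is $(g(a,A),g(a,A)^2,1)$-sub-gamma. By Lemma 4 and (3), it is $(\mu g_a,2K(g_a,\mu),2)$-sub-gamma unconditionally. Summing as in (8) proves the claim for $k=1$, since $2/(\mu\hat l)\le H_1-1$.

Assume the claim for $k$. Fix $\theta$, and apply Lemma 4 to $X_A^{(k)}$ conditioned on $A$. Since $v_k$ is affine, (3) gives
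$$\mathbb E[g_A^2+v_k(g_A)\mid\theta]=h_k(\theta).$$
So $X_A^{(k)}$ is $(\theta,h_k(\theta),H_k)$-sub-gamma given $\theta$. Averaging $\hat r$ copies proves the statement of the lemma for $k$.

Apply Lemma 4 again, now conditioning on $\theta$ and on the response $A$ to the parent task. This shows that
$$g(a,A)Y^{(k)}\ \text{ is }\ \Big(qg_a,\ \ \mathbb E\Big[K(g_a,\theta)\Big(\theta^2+\frac{h_k(\theta)}{\hat r}\Big)\Big],\ \ 1+\frac{H_k}{\hat r}\Big)\text{-sub-gamma}.\tag{11}$$
By (8) and (10), $X_a^{(k+1)}$ has mean $g_a$, variance parameter $v_{k+1}(g_a)$, and scale $1/(q\hat l)+H_k/B\le H_{k+1}-1$. This closes the induction. □

**Proof of Lemma 3.** From (2),
$$F(\theta,s)=1-\theta(1-e^{-s\theta})+\frac{2(1-\theta)}D(\cosh s\theta-1)\le\cosh s\theta-\theta\sinh s\theta.$$
The right side equals
$$1+\sum_{n\ge1}\theta^{2n}\Big(\frac{s^{2n}}{(2n)!}-\frac{s^{2n-1}}{(2n-1)!}\Big).$$
Every term of the sum is nonpositive for $0\le s\le1$. Keeping only $n=1$ proves the first bound, and also the second when $d=1$.

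For $d\ge2$, direct expansion gives
$$F(\theta,s)=1-\frac dD\theta^2-\frac1D\big((1+d\theta)e^{-s\theta}-1\big)\big((1-\theta)e^{s\theta}-1\big).$$
The functions $\log(1+d\theta)-s_*\theta$ and $\log(1-\theta)+s_*\theta$ are concave, and both vanish at $0$ and at $(d-1)/d$. Both are therefore nonnegative between these points and nonpositive elsewhere. At $s=s_*$, the product above is thus nonnegative. □

### 5.5 Phase Transition

**Proof of Theorem 2.** The $D$ scores at the root sum to zero. The algorithm therefore errs if the score $R_k$ of the true answer is negative. We show that $\mathbb P(R_k<0)\to1/2$. Constants in this proof may depend on $D,l,r$ and the crowd.

*Moments.* Put $N=\hat l\hat r$, which is at least $2$ since $B>1$. Let $U_a^{(k)}=B^{k-1}(X_a^{(k)}-g_a)$. By (8),
$$U_a^{(k+1)}=\sum_{v=1}^Nw_vU^{(k)}_{v,a_v}+B^{k-1}\zeta_a,\qquad\zeta_a=\sum_vw_vg_{a_v}-Bg_a.\tag{12}$$
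Here $v$ ranges over the tasks one generation below. The connecting worker answers $a_v$ to $v$ and $A$ to the parent, and $w_v=g(a,A)$. Thus $0<|w_v|\le1$. Given these responses, the $U$'s on the right are independent and centered.

Their laws depend only on whether $a_v$ is correct or wrong, which we call the *type* of $v$. Let $\Gamma$ be the $2\times2$ matrix, indexed by types, with entries
$$\Gamma_{ab}=\mathbb E\sum_vw_v^2\mathbf 1\{v\text{ has type }b\}=N\,\mathbb E[K(g_a,\theta)\pi_b(\theta)],$$
where $\pi_b(\theta)$ is the probability of type $b$. Both types occur, since $\mu>0$ and since $\theta\equiv1$ would give $\tau=B>1$. Hence $\Gamma$ has positive entries.

Write $\Gamma=NGG'$, where $G$ has rows $\phi(g_a)^\top$ and $G'$ has columns $\mathbb E[\phi(\theta)\pi_b(\theta)]$. Since $\sum_b\pi_b(\theta)\phi(g_b)=\phi(\theta)$, we have $G'G=\Sigma$. The Perron eigenvalue of $\Gamma$ is therefore
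$$\rho=N\lambda/d=B^2/\tau\ge B^2>1.$$

By (12), the vector $V_k$ of second moments satisfies $V_{k+1}=\Gamma V_k+B^{2k-2}e$, where $e_a=\mathbb E\zeta_a^2$. We have $e\ne0$, because $\zeta_1=N-B>0$ when all responses are correct. (If $q=1$, then $\tau=B$, so here $q<1$.) Both entries of $V_k$ are thus of order $b_k$, where $b_k=\rho^k$ if $\tau<1$ and $b_k=k\rho^k$ if $\tau=1$. In either case, $B^{2k}=o(b_k)$.

Let $Q_k$ be the vector of fourth moments, and choose $\delta>0$ with $1+\delta<\rho$. Use $(x+y)^4\le(1+\delta)x^4+C_\delta y^4$ and $w_v^4\le w_v^2$ in (12). This gives, entrywise,
$$Q_{k+1}\le(1+\delta)\Gamma Q_k+O(b_k^2).$$
Since $(1+\delta)\rho<\rho^2$, we conclude that $Q_k=O(b_k^2)$.

*Normal approximation.* Expand the root score through a fixed number $n$ of generations. Up to a positive factor, it equals
$$\sum_{v\text{ in generation }n}w_vU^{(k-n)}_{v,a_v}+O_n(B^k),$$
where $w_v$ is now the product of the weights along the path to $v$. Put $W_n=\sum_vw_v^2>0$.

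Condition on the first $n$ generations. The remainder is negligible compared with the standard deviation as $k\to\infty$. Since $\sum_v|w_v|^3\le W_n$, the Berry–Esseen theorem gives
$$\limsup_{k\to\infty}\big|\mathbb P(R_k<0)-\tfrac12\big|\le\mathbb E\min\{1,CW_n^{-1/2}\},\tag{13}$$
with $C$ independent of $n$.

*Growth of $W_n$.* It remains to show that $W_n\to\infty$ almost surely. We may discard one worker at the root, so that every task has $N$ children. Let $f$ be a positive right Perron vector of $\Gamma$. Then
$$\rho^{-n}\sum_{v\text{ in generation }n}w_v^2f(\text{type of }v)$$
is a nonnegative martingale. Its increments have second moment $O(\rho^{-2n}\,\mathbb E\sum_vw_v^4)=O(\rho^{-n})$. It therefore converges almost surely and in $L^2$ to a limit with positive mean.

Let $z<1$ be the larger, over the two initial types, of the probabilities that this limit is zero. The limit vanishes only if it vanishes in all $N$ subtrees. Hence $z\le z^N$, which forces $z=0$. Thus $W_n\to\infty$, and the right side of (13) tends to zero. □

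**Proof of Theorem 3.** Draw the true answers independently and uniformly. By Lemma 1, it suffices to bound the accuracy of the Bayes estimator on trees of every finite depth. Implicit constants depend only on $D,l,r$.

We use one elementary inequality. If $|U|\le CL$, then under any probability measure $Q$,
$$\mathbb E_Q\frac{U^2}L\le\mathbb E_QU^2+C\big(\mathbb E_QU^2\big)^{1/2}\big(\mathbb E_Q(L-1)^2\big)^{1/2},\tag{14}$$
where $0/0=0$. This follows from $U^2/L-U^2=(U/L)\,U\,(1-L)$.

Write the posterior of a task, given $k$ generations of responses below it, as $(1+\varepsilon(a))/D$. Put $\chi_k=\mathbb E\,\varepsilon(a)^2$, which does not depend on $a$. We have $\chi_0=0$ and $\chi_k\le d$.

*Worker step.* Let $\hat\theta$ be the posterior mean of a worker's $\theta$, given its responses $A_i$ to its $\hat r$ children and the data below them. Let $Q$ make the $A_i$ uniform and independent of these data. Under $Q$, the variables $u_i=\varepsilon_i(A_i)$ are independent, with mean zero and variance $\chi_k$.

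By (2), the true law has density $L$ with respect to $Q$, and $\hat\theta=U/L$, where
$$L=\mathbb E_\theta\prod_i(1+\theta u_i),\qquad U=\mathbb E_\theta\Big[\theta\prod_i(1+\theta u_i)\Big].$$
With $\theta'$ an independent copy of $\theta$,
$$\mathbb E_QU^2=\mathbb E[\theta\theta'(1+\theta\theta'\chi_k)^{\hat r}]=\mu^2+\hat rq^2\chi_k+O(\chi_k^2),$$
$$\mathbb E_Q(L-1)^2=\mathbb E(1+\theta\theta'\chi_k)^{\hat r}-1=\hat r\mu^2\chi_k+O(\chi_k^2).$$
Since $|U|\le L$, inequality (14) gives
$$\mathbb E\hat\theta^2\le\mu^2+\hat rq^2\chi_k+O\big((\mu^2+\chi_k)^{3/2}\big).$$

*Task step.* Relative to its marginal law, the branch of worker $j$ has likelihood $1+e_j(a)$ when the parent's answer is $a$, where $e_j(a)=d\hat\theta_jg(a,A_j)$. Now let $Q$ be the product of the marginal laws of the branches. Then
$$\mathbb E_Qe_j(a)=0,\qquad\mathbb E_Q[e_j(a)e_j(b)]=\chi'g(a,b),\qquad\text{where }\chi'=d\,\mathbb E\hat\theta^2.$$

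Put $L_a=\prod_j(1+e_j(a))$, $L=D^{-1}\sum_aL_a$ and $U=L_1-L$. Then $\chi_{k+1}=\mathbb E_Q[U^2/L]$ and $|U|\le dL$. By symmetry among the answers,
$$\mathbb E_QU^2\le\mathbb E_Q(L_1-1)^2=(1+\chi')^{\hat l}-1.$$
Since $\sum_{a,b}g(a,b)=0$,
$$\mathbb E_Q(L-1)^2=D^{-2}\sum_{a,b}(1+\chi'g(a,b))^{\hat l}-1=O(\chi'^2).$$
Thus (14) gives $\chi_{k+1}\le\hat l\chi'+O(\chi'^{3/2})$.

*Induction.* With $\tau_0=dq^2\hat l\hat r<1$, the two steps give
$$\chi_{k+1}\le d\hat l\mu^2+\tau_0\chi_k+O\big((\mu^2+\chi_k)^{3/2}\big).$$
For all sufficiently small $\mu$, induction yields $\chi_k\le(d\hat l+1)\mu^2/(1-\tau_0)$ for every $k$.

The task step with $l$ branches gives $\chi\le C'\mu^2$ at the root, with $C'=C'(D,l,r,q)$. The Bayes accuracy is then
$$\frac1D\,\mathbb E\max_a(1+\varepsilon(a))\le\frac1D+\sqrt{\chi/D}\le\frac1D+C\mu.$$
Increasing $C$ covers the remaining values of $\mu$. □

### 5.6 Proof of Theorem 4

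**Upper bound.** Take $l\ge C\Psi$ for a large universal constant $C$. By (4),
$$\frac1\tau\le\frac1{dq^2\hat l\hat r}+\frac1B.$$
We may therefore assume $q\hat l\ge100$ and $\tau\ge100$. Then $\lim_kH_k\le1.01/0.99$, so we can choose $k$ with $H_{k-1}\le2$. Put $c=H_{k-1}/\hat r$. Since $\Omega\le\omega'^2\le8/D^2+2q$,
$$1+\nu_k\le7+\frac{16}{D^2q\hat r}.\tag{15}$$

For one group $J$ in Algorithm 2, let
$$S_a=\frac1{ql_0}\sum_{j\in J}g(a,A_j)Y_j^{(k-1)},$$
which has mean $g_a$. By (11) and Cauchy–Schwarz, each summand has variance parameter at most $q+\omega^2c\le q+\Omega c$ and scale $1+c$.

For an average of $l_0$ independent $(M,V,c')$-sub-gamma variables, the Chernoff bound with $s=x/(V+c'x)$ bounds each tail at distance $x$ by $\exp(-l_0x^2/(2(V+c'x)))$. Taking $x=q/2$ gives, for $a\ne1$,
$$\max\{\mathbb P(S_1\le\tfrac12),\ \mathbb P(S_a\ge\tfrac12)\}\le\epsilon_0:=\exp\Big(-\frac{l_0q}{12(1+\nu_k)}\Big).$$

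Wrong answers also satisfy a second bound. On $I$ we have $K(-1/d,\theta)\le5/(4d)$. Also $l_0\ge\hat l/4$, and (4) gives
$$\omega\le\frac{(1+\sqrt{d-1})\lambda}d\le\lambda\sqrt{2/d}.$$
Hence, for $a\ne1$, (11) yields
$$\operatorname{Var}S_a\le\frac{5(q+\omega c)}{dq^2\hat l}=5\Big(\frac1{dq\hat l}+\frac{\omega H_{k-1}}{\lambda\tau}\Big)\le\frac1{4\sqrt d}.$$
Chebyshev's inequality gives $\mathbb P(S_a\ge1/2)\le d^{-1/2}$.

Algorithm 2 errs only if $S_1\le1/2$ in some group, or if some wrong answer has $S_a\ge1/2$ in all three groups. The groups are independent on the tree. The error is therefore at most
$$3\epsilon_0+d\cdot(d^{-1/2})^2\epsilon_0=4\epsilon_0.$$
By (15), this is at most $\epsilon$ when $C$ is large enough.

**Lower bound.** Draw the true answers uniformly. It suffices to treat each of the three terms of $\Psi$ separately.

*First term.* We use the spammer–hammer argument of [10]. Let $\theta=1$ with probability $q$, and $\theta=0$ otherwise. With probability $(1-q)^l$, every worker on a task answers at random. Every algorithm thus has error at least $\frac12(1-q)^l$, which forces
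$$l\ge\frac{\log(1/(2\epsilon))}{2q}.$$

*Second term.* If $\hat rd^2q>1/4$, this term is at most four times the first. Otherwise $\sqrt q\le1/d$, and we can take $\theta=\pm\sqrt q$ with mean $\mu=q$. Reveal all true answers except one.

Consider a worker on the remaining task, and let $\hat\theta$ be its posterior mean given its other $\hat r$ responses. Given $\theta$, each response has $\chi^2$-divergence $dq$ from the uniform law. The mutual information between $\theta$ and these responses is therefore at most $\hat rdq$. Pinsker's inequality gives
$$\mathbb E\hat\theta^2\le\mu^2+2q\cdot\hat rdq\le3\hat rdq^2.$$

Given $\hat\theta$, the worker's remaining response is correct with probability $\hat p=(1+d\hat\theta)/D$. It equals a given wrong answer with probability $\hat p'=(1-\hat\theta)/D$. Since $\hat p-\hat p'=\hat\theta$ and $\hat p+\hat p'\ge1/d$,
$$\big(\sqrt{\hat p}-\sqrt{\hat p'}\big)^2\le d\hat\theta^2.$$
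For any two candidate answers, the Bhattacharyya coefficient per worker is thus at least $1-x$, where $x=3\hat rd^2q^2\le3/8$.

A test between two laws with Bhattacharyya coefficient $b$ has average error at least $b^2/4$. The $l$ workers are independent. Averaging over pairs of answers, every algorithm has error at least $\frac14(1-x)^{2l}\ge\frac14e^{-4xl}$. Hence
$$l\ge\frac{\log(1/(4\epsilon))}{12\,\hat rd^2q^2}.$$

*Third term.* If $q>1/d$, this term is at most the first. Otherwise, crowds of quality $q$ with arbitrarily small $\mu$ exist. Theorem 3 then forces $dq^2\hat l\hat r\ge1$. □

## 6. COMPARISON WITH EARLIER BOUNDS

Bound (5) implies a bound of the form used in [10, 13], with $\sigma_k^2=1+\nu_k$. Assume $T>1$, and put $\delta=1-1/\gamma\ge1-1/T$.

**Binary questions.** For $D=2$, we have $\gamma=T$ and $\Omega=1$. Thus
$$\delta(1+\nu_\infty)=1+\frac1{q\hat r}+\frac1{\hat r}+\frac1B<3+\frac1{q\hat r}.$$
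Theorem 1 therefore improves the limiting bound of [10] throughout its range.

**Four or more choices.** Let $D\ge4$ and $r\ge3$. Since $\delta+1/B\le1$ and $\Omega\le1<qB$, equation (7) gives
$$\delta(1+\nu_\infty)\le2+\frac{1+\Omega/q}{\hat r}.$$
Put $b=3(d-1)/(dD)\le\min\{1/2,3/d\}$. Using $b/\sqrt q\le1/(18q)+9b^2/2$ and $2/(dD)+1/18\le D^2/(8d^2)$, we obtain
$$\frac\Omega q\le\frac2{dDq}+\frac b{\sqrt q}+1\le\frac{D^2}{8d^2q}+\frac{27}{4d}+1.$$
Since $3+27/(8d)<3D^2/d^2$, it follows that $1+\nu_\infty$ is strictly smaller than $\sigma_\infty^2$ in (1).

**Weak crowds.** Take $r=k=2$, $\theta\equiv\sqrt q$ and $\hat l=\lceil L/q^2\rceil$, and let $q\to0$ with $L$ fixed. The summands $\Delta_jY_j$ have mean $q$ and variance tending to $2/(dD)$. Their third moments are bounded by Lemma 2. By the central limit theorem, the limiting error is at least
$$\Phi\big(-\sqrt{LdD/2}\big)=e^{-(1+o(1))LdD/4}\qquad(L\to\infty),$$
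where $\Phi$ is the standard normal distribution function. Bound (5) tends to $de^{-LdD/4}$, so its exponent is exact here as well.

The bound printed in [13] tends to $de^{-4Ld^2/D^2}$ in this regime. For $D=2,3$ and large $L$, that is below the true error. Its coefficient $1/8$ therefore cannot hold for these two values of $D$. Our proofs do not use that bound.

## 7. CONCLUSION

We have shown that, for $q\hat l\hat r>1$, the multiple-choice iterative algorithm has its phase transition at $\tau=1$. Our error bound holds throughout the region above it and has the optimal constant for large workloads. With a modified decision rule, the algorithm has an order-optimal budget among local algorithms, uniformly in the number of choices and the workload.

Three questions remain open. We have not located the transition when $q\hat l\hat r\le1$. We have kept the finite-size term $\eta_k$ of the earlier analyses. Finally, the term $1/(Drq^2)$ is proved necessary only for local algorithms, and we do not know whether an efficient non-local algorithm can avoid it.
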